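# Diophantine Approximation Determines the Optimal Rate of Federated Learning with Cyclic and Quasi-Periodic Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

When client availability follows orbits or clocks, a federated learning (FL) server hears from a window of clients that rotates through the population. Under secure aggregation it hears only their average. Existing guarantees for cyclic windows grow with the period of the rotation and are void when there is no period. We determine, up to logarithms, the best that any protocol can do with window-averaged gradients.

For a window of $B\le M/2$ among $M$ clients advancing by $N_w$, let $q_k$ be the continued-fraction denominators of $N_w/M$, let $\beta=B/M$, and put $\Delta_k=\operatorname{dist}(q_k\beta,\mathbb Z)/(q_k\beta)$. The optimal number of rounds is $\max_k q_{k+1}(1+Q\Delta_k)$, over those $k$ whose imbalance $\Delta_k$ matters at the target accuracy. Here $Q$ is the cost of gradient descent, for either Polyak–Łojasiewicz (PL) or general smooth non-convex objectives.

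For a ball-shaped window driven by $d$ generic frequencies, the optimal PL gap after $T$ rounds is $\widetilde\Theta(T^{-1-1/d})$, and an $\varepsilon$-stationary point takes $\widetilde\Theta(\varepsilon^{-2-(d-1)/(d+1)})$ rounds. FedAvg attains this PL rate, and no local computation by anonymous clients can improve it.

## 1 Introduction

In federated learning, a server fits one model to data that stay on the clients (McMahan et al., 2017). Deployment adds two restrictions. The server cannot choose who is reachable, and with secure aggregation it receives only the sum of the clients' messages (Bonawitz et al., 2017).

Satellites passing over a ground station are an example. The Cycwin-FL paper (Anonymous, 2026) models them as a window of $B$ among $M$ clients that advances by $N_w$ per round. It shows that coverage is balanced exactly when $\gcd(M,N_w)\mid B$. Its bounds for federated averaging (FedAvg) depend on the period $P=M/\gcd(M,N_w)$. For unbalanced patterns they contain an error floor governed by a cyclic discrepancy $\Delta_{\rm cyc}$.

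This leaves open what a given pattern actually costs. The period cannot be the answer: changing $N_w$ by one can turn a period of 3 into a period of $M$ while barely changing the first rounds. Real orbits need not have a period at all, because orbital motion, the Earth's rotation and the training clock need not be commensurate.

We show that the cost is governed by all the good rational approximations of the rotation. An approximation with denominator $q_k$ creates a *temporary* imbalance of size $\Delta_k$ that lasts about $q_{k+1}$ rounds. Every protocol that sees only window averages must pay for each of these imbalances, and one protocol pays for nothing else, up to logarithms.

### 1.1 Related work

**Cyclic participation.** Upper bounds in terms of a period are given by Cho et al. (2023), Wang & Ji (2022), Crawshaw & Liu (2024) and Anonymous (2026). Eichner et al. (2019) and Even (2023) prove lower bounds by placing parts of the objective on data that are absent for a long time. Our lower bounds can be large even when every client appears in every three consecutive rounds. Peng et al. (2026) treat finite sums whose components can be queried freely.

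**Low-discrepancy data.** Laruelle & Pagès (2012) and Lu et al. (2022) analyze stochastic approximation on low-discrepancy sequences. The latter obtain $\widetilde{\mathcal O}(T^{-2})$ under PL and $\widetilde{\mathcal O}(\varepsilon^{-3})$ for stationarity. These are upper bounds for a fixed algorithm.

**Rotations.** An arc of length $\beta$ has bounded discrepancy under an irrational rotation $\theta$ exactly when $\beta\in\mathbb Z\theta+\mathbb Z$ (Kesten, 1966). For rational $\theta$, this condition is the gcd condition above. The ratios $\operatorname{dist}(q\beta,\mathbb Z)/q$ appear in Petersen (1973). The exponent $(d-1)/(2d)$ for curved sets appears in Beck (1987) and Dolgopyat & Fayad (2014), and the exceptional dimensions $d\equiv1\pmod 4$ in Parnovski & Sobolev (2001). We need lower bounds in $L^1$ against arbitrary signed weights, and prove them directly.

**Borrowed techniques.** Our algorithm adapts normalized steps and nested gradient differences (Fang et al., 2018; Zhou et al., 2018). Our hard instances use the chains of Carmon et al. (2020), their PL use by Yue et al. (2023), and the gating idea of Arjevani et al. (2023). Our FedAvg analysis uses the blocking argument of Koloskova et al. (2024).

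### 1.2 Contributions

1. For every rotating window, we characterize the optimal PL and non-convex round complexities through one quantity, the *coverage error* (Theorems 3.1 and 3.4).
2. For every cyclic pattern with $B\le M/2$, we compute the coverage error from a continued fraction (Theorem 4.1). In particular, the floor in the Cycwin-FL bounds is unavoidable, and balanced patterns with the same period can differ in cost by a factor $\widetilde\Theta(M)$.
3. For quasi-periodic patterns, we obtain optimal exponents that interpolate between periodic and random participation (Corollary 4.2).

**Notations.** We write $\|x\|_{\mathbb T}=\operatorname{dist}(x,\mathbb Z)$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Integrals and the norm $\|\cdot\|_1$ over clients use the uniform probability measure. The constants $c,C>0$ are universal unless stated otherwise. A tilde hides logarithmic factors.

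## 2 Training with a Rotating Window

### 2.1 Patterns and protocols

A *pattern* consists of a population $\mathbb U$, a window $\mathcal A\subset\mathbb U$ of measure $\beta\in(0,1/2]$, and a shift $\theta\in\mathbb U$. The clients available in round $t\ge 0$ are $\mathcal A+t\theta$. We consider two kinds.

- **Ring.** Here $\mathbb U=\frac1M\mathbb Z/\mathbb Z$, the window consists of $B$ consecutive clients, and $\theta=N_w/M$. This is the Cycwin-FL pattern, without the restriction $N_w\le B$.
- **Torus.** Here $\mathbb U=\mathbb T^d$ models a very large population moved by $d$ frequencies.

Client $u$ has a loss $F_u$, measurable and integrable in $u$. The goal is to minimize $F=\int F_u\,du$, starting from $w=0$. We study dimension-free complexity, so models lie in $\ell_2$, which contains every $\mathbb R^n$. The window density and window objective are
$$W_t=\beta^{-1}\mathbf 1_{\mathcal A+t\theta},\qquad G_t=\int W_t(u)F_u\,du .$$

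Protocols know the pattern and the problem parameters. They may be randomized and use unlimited server memory.

- An **aggregating** protocol makes finitely many adaptive queries to $(G_t,\nabla G_t)$ in round $t$.
- An **anonymous** protocol is more powerful. In round $t$ it sees the entire unlabeled distribution of the functions $F_u$, $u\in\mathcal A+t\theta$.

Define the *coverage error* and the *cumulative discrepancy* by
$$\mathcal E(s)=\min_{c_0,\dots,c_{s-1}\in\mathbb R}\Big\|1-\sum_{t<s}c_tW_t\Big\|_1,\qquad D_n=\max_{s\le n}\Big\|\sum_{t<s}(W_t-1)\Big\|_1. \tag{1}$$
Both are unchanged if the rounds start at another time. The function $\mathcal E$ is nonincreasing, with $1/2\le\mathcal E(1)\le1$ and $\mathcal E(s)\le D_s/s$.

### 2.2 A multilevel protocol

Let $s(\delta)=\min\{s:\mathcal E(s)\le\delta\}$. To *measure at tolerance $\delta$*, the server spends the next $s(\delta)$ rounds and combines their answers with minimizing weights $c_t$ from (1).

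> **Algorithm 1.** Input: a starting point $w_0$, a target $\varepsilon$, a smoothness constant $L$, and a tolerance $\delta_*\le1/4$.
>
> Set $\ell=\lceil\log_2(1/\delta_*)\rceil$, $\delta_j=2^{-j}/(2\ell)$, and $J=\min\{j\ge0:\delta_j<\delta_*\}$. For $n=0,1,\dots$:
>
> 1. If $2^J\mid n$, measure at tolerance $\delta_*$ and set $v_n=\sum_t c_t\nabla G_t(w_n)\big/\sum_t c_t$.
> 2. Otherwise let $2^j$ be the largest power of two dividing $n$. Measure at tolerance $\delta_j$ and set $v_n=v_{n-2^j}+\sum_t c_t\big(\nabla G_t(w_n)-\nabla G_t(w_{n-2^j})\big)$.
> 3. If $\|v_n\|\le3\varepsilon/4$, return $w_n$. Otherwise set $w_{n+1}=w_n-\frac{\varepsilon}{4L}v_n/\|v_n\|$.

The protocol is deterministic and makes at most two queries per round.

### 2.3 Comparison with Cycwin-FL

Cycwin-FL with full windows and one exact local step is aggregating. With arbitrary local steps and uniform sampling inside the window, it is anonymous. So is any method whose stateless clients all run the same program.

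Methods that use client identities or client state, such as that of Crawshaw & Liu (2024), lie outside both classes. They can reweight individual clients, and our lower bounds do not apply to them.

## 3 Optimal Convergence under General Rotating Patterns

**Assumption 1 (Smoothness).** Every $F_u$ is $L$-smooth, and $F(0)-F^*\le\Phi_0$, where $F^*=\inf F$.

**Assumption 2 (Heterogeneity).** $\|\nabla F_u(w)-\nabla F(w)\|\le\zeta$ for all $u$ and $w$.

In the notation of Anonymous (2026), one may take $\zeta=\alpha+\gamma$. For $0<\delta<1/2$, define
$$\mathsf T(\delta,Q)=\sup\big\{s\,(1+Q\,\mathcal E(s)):\ s\ge1,\ \mathcal E(s)>\delta\big\}. \tag{2}$$

### 3.1 Convergence rates for PL objectives

**Assumption 3 (PL condition).** For some $0<\mu\le L$, we have $\frac12\|\nabla F\|^2\ge\mu(F-F^*)$ everywhere. Put $\kappa=L/\mu$.

Let $T_{\rm PL}(\varepsilon)$ be the least number of rounds in which some aggregating protocol reaches $F-F^*\le\varepsilon$, with probability at least $2/3$, on every instance satisfying Assumptions 1–3.

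**Theorem 3.1 (Optimal PL complexity).** *Let $\delta=\sqrt{\mu\varepsilon}/\zeta\le c$ and $\varepsilon\le\Phi_0/3$. For every pattern,*
$$c\,\mathsf T(C\delta,\kappa)\ \le\ T_{\rm PL}(\varepsilon)\ \le\ C\log^2(1/\delta)\log(\Phi_0/\varepsilon)\,\mathsf T(\delta/16,\kappa).$$

*Proof sketch.* For the upper bound, restart Algorithm 1. A gradient difference over a short distance tolerates poor coverage, so expensive measurements are rare. For the lower bound, duality gives a bounded function on the clients that has mean $\mathcal E(s)$ but averages to zero on $s$ consecutive windows. Its translates hide about $\kappa\mathcal E(s)$ links of a chain, each for $s$ rounds. Appendices A and B give the full proof. □

The error floor at time $T$ survives arbitrary local computation.

**Theorem 3.2 (Anonymous protocols).** *Put $e=\mathcal E(T)$ on a torus and $e=\lfloor M\mathcal E(T)\rfloor/M$ on a ring. For every anonymous $T$-round protocol, some one-dimensional quadratic instance satisfies Assumptions 1–3 and, with probability at least $1/2$, forces*
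$$F(\text{output})-F^*\ge\min\{\Phi_0,\ \zeta^2e^2/(8\mu)\}.$$

Now consider FedAvg with $\tau$ local steps of size $\eta/\tau$. Suppose local gradients are unbiased with variance at most $\sigma^2$. Let $\Sigma^2$ bound the conditional variance of a round's averaged sampling and mini-batch noise. This is $\Sigma_{\rm eff}^2$ in Anonymous (2026), and it vanishes for full windows and exact gradients.

**Theorem 3.3 (FedAvg).** *Suppose Assumptions 1–3 hold, $T\ge2$, and $T\ge C\kappa\log T$. With $\eta=2\log T/(\mu T)$ and $n=\lfloor1/(L\eta)\rfloor$,*
$$\mathbb E F(w^{(T)})-F^*\le\frac{\Phi_0}{T^2}+C\frac{L\log T}{\mu^2T}\Sigma^2+C\frac{L^2\log^2T}{\mu^3T^2}(\zeta D_n+\sigma)^2 .$$

Compared with the Cycwin-FL bound, $D_n$ replaces $P$, and the horizon condition no longer involves $P$. Theorems 3.2 and 3.3 are proved in Appendices B.1 and C.

### 3.2 Convergence rates for general smooth non-convex objectives

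Define $T_{\rm nc}(\varepsilon)$ like $T_{\rm PL}(\varepsilon)$, but under Assumptions 1–2 and with the goal $\|\nabla F\|\le\varepsilon$.

**Theorem 3.4 (Optimal non-convex complexity).** *Let $\delta=\varepsilon/\zeta\le c$ and $Q=L\Phi_0/\varepsilon^2\ge2$. For every pattern,*
$$c\,\mathsf T(C\delta,Q)\ \le\ T_{\rm nc}(\varepsilon)\ \le\ C\log^2(1/\delta)\,\mathsf T(\delta/16,Q).$$

The proof, in Appendices A and B, uses one run of Algorithm 1 and the same chain with a different scaling. In both classes, the two bounds agree up to logarithms and a constant factor in the target accuracy.

## 4 Convergence Bounds under Cyclic and Quasi-Periodic Patterns

### 4.1 Cyclic windows and continued fractions

Consider a ring pattern, or an arc on $\mathbb T^1$, with $\theta=[0;a_1,a_2,\dots]\in(0,1)$ and convergents $p_k/q_k$, where $q_0=1$. Put
$$\Delta_k=\frac{\|q_k\beta\|_{\mathbb T}}{q_k\beta}.$$
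If $\theta$ is rational with last index $m$, set $q_{m+1}=\infty$ and $\Delta_{m+1}=0$.

On a ring, $q_m=P$. With $g=\gcd(M,N_w)$ and $r=B\bmod g$, we have $\Delta_m=\min\{r,g-r\}/B$. The Cycwin-FL discrepancy $\Delta_{\rm cyc}=2r(g-r)/(Bg)$ therefore lies in $[\Delta_m,2\Delta_m]$. Up to a factor of two, it is the last member of the sequence $(\Delta_k)$.

**Theorem 4.1 (Coverage error of a cyclic window).** *For every $k$,*
$$\mathcal E(s)\le2\Delta_k+4\Delta_{k+1}\quad\text{if } s\ge q_k,\qquad\qquad \mathcal E(s)\ge\Delta_k/4\quad\text{if } s\le1+q_{k+1}/4 .$$
*On a ring, also $D_n\le\frac3\beta(a_1+\dots+a_m)+2n\Delta_m$.*

**Corollary 4.1 (Explicit complexity).** *Let*
$$\mathsf C(\delta,Q)=\max\{q_{k+1}(1+Q\Delta_k):\ \Delta_k>\delta\}.$$
*Then $\frac1{16}\mathsf C(4\delta,Q)\le\mathsf T(\delta,Q)\le6\,\mathsf C(\delta/6,Q)$ for $\delta<1/4$. Hence Theorems 3.1 and 3.4 hold with $\mathsf C$ in place of $\mathsf T$, after changing constants.*

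Both are proved in Appendix D. They have two consequences for rings.

First, if $\gcd(M,N_w)\nmid B$, the index $k=m$ makes $\mathsf C$ infinite for small $\delta$. The floors $\zeta^2\Delta_{\rm cyc}^2/\mu$ and $\zeta^2\Delta_{\rm cyc}^2$ in the Cycwin-FL bounds are thus unavoidable for all aggregating protocols.

Second, the mean of $a_1+\dots+a_m$ over all strides $N_w$ is $\mathcal O(\log^2M)$ (Yao & Knuth, 1975). For fixed $\beta$ and most strides, Theorem 3.3 therefore replaces the period by $\mathcal O(\log^2 M)$ in the drift term of FedAvg.

### 4.2 Quasi-periodic windows

Let $\mathcal A\subset\mathbb T^d$ be a Euclidean ball of radius $\varrho\le1/4$. The case $d=2$ idealizes a round visibility region moved by orbital motion and the Earth's rotation. In this subsection, constants may depend on $d$, $\varrho$ and $\theta$.

**Theorem 4.2 (Coverage error on a torus).**

1. *For almost every $\theta$, $D_s\le Cs^{(d-1)/(2d)}\log^3(2s)$.*
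2. *For every $\theta$ and almost every $\varrho$, $\mathcal E(s)=\widetilde\Omega(s^{-(d+1)/(2d)})$.*
3. *If $d\not\equiv1\pmod4$, then $\mathcal E(s)\ge cs^{-(d+1)/(2d)}$ for every $\theta$ and every $\varrho$.*

**Corollary 4.2 (Optimal exponents).** *Fix $L,\mu,\zeta,\Phi_0$. For almost every $\theta$, the following rates are optimal up to logarithms.*

| Window | PL gap after $T$ rounds | $T_{\rm nc}(\varepsilon)$ |
|---|---|---|
| Arc with $\beta\in\mathbb Z\theta+\mathbb Z$ | $T^{-4}$ | $\varepsilon^{-2}$ |
| Arc, almost every length | $T^{-2}$ | $\varepsilon^{-2}$ |
| Disc in $\mathbb T^2$, every radius | $T^{-3/2}$ | $\varepsilon^{-7/3}$ |
| Ball in $\mathbb T^d$, almost every radius | $T^{-1-1/d}$ | $\varepsilon^{-2-(d-1)/(d+1)}$ |

*The PL rates are optimal among both aggregating and anonymous protocols. In the last three rows, FedAvg with full windows and exact gradients attains them.*

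Appendix E gives the proofs. All these patterns are perfectly balanced in the long run, yet none permits linear convergence. As $d\to\infty$, the exponents tend to those of independent sampling, $T^{-1}$ and $\varepsilon^{-3}$.

## 5 A Worked Example

Take $M=610$ and $B=305$, and compare two strides. Both are balanced and have period 610. In both, every client appears in any three consecutive rounds. The Cycwin-FL theorems give them the same guarantee.

| $N_w$ | Denominators $q_k$ | $\mathsf C(\delta,Q)$ for small $\delta$ |
|---|---|---|
| 203 | $1,3,610$ | $610\,(1+Q/3)$ |
| 233 | $1,2,3,5,8,\dots,233,610$ | at most $610+3Q$ |

The first stride imitates the unbalanced rotation by $1/3$ for a long time. The second stays away from every such rotation. The same construction works for the infinitely many Fibonacci numbers $M\equiv4\pmod 6$, giving complexities $\widetilde\Theta(MQ)$ and $\widetilde{\mathcal O}(M+Q)$.

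## 6 Conclusion

For protocols that see only window averages, the cost of rotating availability is determined by Diophantine approximation. Three questions remain open: removing the logarithms, finding the accelerated rate for convex objectives, and deciding whether anonymous local computation can reduce the term $sQ\mathcal E(s)$. We have proved that term necessary only for aggregating protocols.

## A Proof of the Upper Bounds

**Lemma A.1.** *Suppose $\delta_*\le\min\{1/4,\varepsilon/(16\zeta)\}$ and $F(w_0)-F^*\le Q\varepsilon^2/L$. Then Algorithm 1 returns a point with $\|\nabla F\|\le\varepsilon$ within $44\ell(\ell+1)\,\mathsf T(\delta_*,Q)$ rounds.*

*Proof.* We may assume $\mathsf T(\delta_*,Q)<\infty$.

*Accuracy.* For a measurement at tolerance $\delta$, let $\Gamma=\sum_tc_tW_t-1$. Then $\|\Gamma\|_1\le\delta$ and $\sum_tc_t\ge1-\delta$. The error in step 1 is
$$\Big(\sum_tc_t\Big)^{-1}\int\Gamma(u)\big(\nabla F_u(w_n)-\nabla F(w_n)\big)\,du,$$
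whose norm is at most $2\delta_*\zeta\le\varepsilon/8$. Step 2 adds the error
$$\int\Gamma(u)\big(\nabla F_u(w_n)-\nabla F_u(w_{n-2^j})\big)\,du,$$
whose norm is at most $\delta_jL\cdot2^j\varepsilon/(4L)=\varepsilon/(8\ell)$. Passing from $n$ to $n-2^j$ clears one of the lowest $J\le\ell$ binary digits. Hence $\|v_n-\nabla F(w_n)\|\le\varepsilon/4$ for all $n$, and a returned point is $\varepsilon$-stationary.

*Number of steps.* By smoothness, each step that does not return decreases $F$ by at least
$$\frac{\varepsilon}{4L}\cdot\frac\varepsilon2-\frac L2\Big(\frac\varepsilon{4L}\Big)^2=\frac{3\varepsilon^2}{32L}.$$
So the algorithm returns at some $n\le11Q$.

*Number of rounds.* The total is at most
$$(1+11Q2^{-J})\,s(\delta_*)+\sum_{j<J}11Q2^{-j}s(\delta_j).$$
For $\delta_*\le\delta\le1/4$, we have $s(\delta)\ge2$ and $\mathcal E(s(\delta)-1)>\delta$. Thus $s(\delta)(1+Q\delta)\le2\mathsf T(\delta_*,Q)$. Since $2^{-J}<2\ell\delta_*$ and $2^{-j}=2\ell\delta_j$, each of the at most $\ell+1$ terms is at most $44\ell\,\mathsf T(\delta_*,Q)$. □

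Taking $\delta_*=\delta/16$ proves the upper bound in Theorem 3.4.

For Theorem 3.1, suppose the current gap is at most $\Phi$, where $\Phi>\varepsilon$. Apply the lemma with gradient target $\sqrt{\mu\Phi}$, $Q=\kappa$ and $\delta_*=\delta/16$. By the PL condition, the new gap is at most $\Phi/2$. Repeating this at most $\lceil\log_2(\Phi_0/\varepsilon)\rceil$ times proves the bound.

## B Proof of the Lower Bounds

Fix $s$ with $e=\mathcal E(s)>0$. By the Hahn–Banach theorem in $L^1$, there is a function $h$ on $\mathbb U$ with
$$|h|\le1,\qquad\int h=e,\qquad\int hW_t=0\quad(0\le t<s). \tag{3}$$

### B.1 Two indistinguishable populations

For $0<b\le\zeta/2$, consider the two scalar instances
$$F_u^\pm(w)=\tfrac\mu2w^2\mp b\,h(u)\,w .$$
They are $L$-smooth and satisfy Assumptions 2 and 3. Their minimizers are $\pm be/\mu$, and their initial gap is $b^2e^2/(2\mu)$.

By (3), their window objectives coincide for $t<s$. An aggregating protocol using at most $s$ rounds thus has the same output law on both. This output is nonpositive with probability at least $1/2$, or nonnegative with probability at least $1/2$. So on one instance, with probability at least $1/2$,
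$$F-F^*\ge b^2e^2/(2\mu)\qquad\text{and}\qquad|\nabla F|\ge be. \tag{4}$$

For Theorem 3.1, take $b=2\sqrt{\mu\varepsilon}/e$. For Theorem 3.4, replace $\mu$ by $L$ and take $b=2\varepsilon/e$. In both cases the initial gap is at most $\Phi_0$, and we obtain
$$\text{more than } s \text{ rounds are needed whenever } \mathcal E(s)\ge4\delta. \tag{5}$$

*Proof of Theorem 3.2.* Take $s=T$. We first make $h$ take values in $\{-1,0,1\}$.

On a torus, use Lyapunov's convexity theorem. On a nonatomic space, any $|h|\le1$ can be replaced by a $\pm1$-valued function with the same integrals against finitely many integrable functions. This preserves (3).

On a ring, scale $h$ down so that its sum is the integer $\lfloor M\mathcal E(T)\rfloor$. Extend it periodically to $\mathbb Z$, and let $H$ satisfy $H(i+1)-H(i)=h(i)$. Replace $h(i)$ by $\lfloor H(i+1)\rfloor-\lfloor H(i)\rfloor$. This takes values in $\{-1,0,1\}$, and it preserves both the zero window sums and the integer total.

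Each of the first $T$ windows now contains equally many clients with $h=1$ and $h=-1$. The unlabeled window distributions of $F^+$ and $F^-$ therefore coincide, and (4) holds for anonymous protocols. Choose the largest $b\le\zeta/2$ for which the initial gap is at most $\Phi_0$. □

### B.2 A chain whose links can be cancelled

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put
$$\varphi(y)=\int_{-\infty}^y(1-|z|)_+\,dz,\qquad\omega(y)=\tfrac12\big(-y-\tfrac12\big)_+^2 .$$
For $x\in\mathbb R^N$, with the convention $x_0=1$, define
$$f(x)=\sum_{j=1}^N\big[1-\psi(x_{j-1})\varphi(x_j)+\omega(x_j)\big],$$
$$\Theta_j(x)=\Big(1-\sum_{k\ge j}(8x_k-1)_+^2\Big)_+^2,\qquad g_j(x)=\Theta_j(x)\,\psi(x_{j-1})\varphi(x_j).$$
Let $V_i=\{x:|x_j|<1/8\text{ for all }j\ge i\}$.

**Lemma B.1.**

1. *We have $\min f=0$, $f(0)\le N$, and $f\le5N\|\nabla f\|^2$ everywhere.*
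2. *On $V_i$, for $1\le i\le N$, we have $\|\nabla f\|\ge1/2$ and $f\ge N-i$.*
3. *The function $f$ is $C$-smooth. The field $\sum_j\alpha_j\nabla g_j$ has norm and Lipschitz constant at most $C\max_j|\alpha_j|$.*
4. *If $\alpha_i=1$, then on $V_i$ the function $f+\sum_j\alpha_jg_j$ does not depend on $x_i,\dots,x_N$.*

*Proof.* Clearly $f\ge0$, $f(1,\dots,1)=0$ and $f(0)\le N$. Also
$$-\partial_jf=\psi(x_{j-1})\varphi'(x_j)+\psi'(x_j)\varphi(x_{j+1})-\omega'(x_j),$$
where all three terms are nonnegative and the second is absent for $j=N$.

Suppose some coordinate is below $1/2$, and let $j$ be the first. Then $\psi(x_{j-1})=1$, so
$$-\partial_jf\ge(1-|x_j|)_++\big(-x_j-\tfrac12\big)_+\ge\tfrac12 .$$
Since $\omega=\frac12(\omega')^2$, it follows that $f\le N+\frac12\|\nabla f\|^2\le5N\|\nabla f\|^2$. If instead all coordinates are at least $1/2$, then $f=\frac12\sum_j(1-x_j)_+^2\le\frac12\|\nabla f\|^2$. On $V_i$, the summands of $f$ with $j>i$ all equal 1. This proves parts 1 and 2.

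The function $f$ is $C$-smooth because each coordinate occurs in at most two summands. Let $y=\sum_{k\ge j}(8x_k-1)_+^2$. Then $\nabla y$ is $128$-Lipschitz, $\|\nabla y\|=16\sqrt y$, and $\nabla\Theta_j=-2(1-y)_+\nabla y$. Hence $\nabla\Theta_j$ and $\nabla g_j$ are bounded and Lipschitz with universal constants.

Moreover, $\nabla g_j(x)\ne0$ requires $x_{j-1}>1/4$ and $x_k<1/4$ for all $k\ge j$. At most one $j$ meets this condition at a given point. So a comparison of two points involves at most two terms, which proves part 3.

On $V_i$ we have $\Theta_i=1$, so $g_i$ cancels the $i$-th product in $f$. For $j>i$, both the $j$-th product and $g_j$ vanish. Finally, $\omega(x_k)=(8x_k-1)_+=0$ for $k\ge i$. This proves part 4. □

### B.3 Hiding each link for $s$ rounds

With $h$ from (3), put $h_j(u)=h(u-(j-1)s\theta)$ and
$$f_u=f+\sum_{j=1}^N\big(1-h_j(u)/e\big)g_j .$$
Then $\int f_u\,du=f$. By Lemma B.1(3), there is a universal $K\ge1$ such that $f_u$ is $(K/e)$-smooth and $\|\nabla f_u-\nabla f\|\le K/e$.

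Call the rounds $(i-1)s\le t<is$ *phase $i$*. In this phase $\int h_iW_t=0$, so $g_i$ has coefficient 1 in the window average. By Lemma B.1(4), that average does not depend on $x_i,\dots,x_N$ on the open set $V_i$.

For distinct indices $n_1,\dots,n_N$ and $r>0$, define
$$F_u(w)=\lambda r^2f_u(x),\qquad x_j=w_{n_j}/r,\qquad\lambda=eL/K .$$
Each $F_u$ is $L$-smooth, and the heterogeneity is at most $K\lambda r/e$.

Fix a protocol using at most $s\lfloor N/2\rfloor$ rounds, and count its output as a query in its last round. Consider a simulated run in which queries in phase $i$ are answered using the window objective with $x_i,\dots,x_N$ frozen at zero.

Through phase $i$, this run depends only on $n_1,\dots,n_{i-1}$ and on the protocol's randomness. It makes finitely many queries in $\ell_2$, so their $n$-th coordinates all tend to zero as $n\to\infty$. We can therefore choose $n_i$, successively for $i=1,\dots,N$, so that with probability at least $1-1/(2N)$ all queries in phases up to $i$ satisfy $|w_{n_i}|<r/8$.

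With probability at least $1/2$, all these events hold. Every query in phase $i$ then lies in $V_i$, so the simulated answers are the true ones and the two runs coincide. The output lies in some $V_i$ with $i\le N/2$, and Lemma B.1(2) gives
$$\|\nabla F\|\ge\lambda r/2,\qquad F-F^*\ge\lambda r^2N/2 . \tag{6}$$

*Non-convex scaling.* Take $\lambda r=3\varepsilon$ and $N=\lfloor eQ/(9K)\rfloor$. The initial gap is at most $\lambda r^2N\le\Phi_0$. Assumption 2 holds if $e\ge3K\delta$.

*PL scaling.* Put $Q=\kappa$, and take $N=\lfloor eQ/(10K)\rfloor$ and $\lambda r^2N=3\varepsilon\le\Phi_0$. By Lemma B.1(1), the PL condition holds with constant $\lambda/(10N)\ge\mu$. Also $(\lambda r)^2=3\varepsilon\lambda/N\le60\mu\varepsilon$, so Assumption 2 holds if $e\ge8K\delta$.

In either case, if $N\ge2$, then (6) shows that more than $s\lfloor N/2\rfloor\ge c\,seQ$ rounds are needed. If $N<2$, then $eQ<20K$. Together with (5), this shows that $c\,s(1+Q\mathcal E(s))$ rounds are needed whenever $\mathcal E(s)>8K\delta$. Taking the supremum over $s$ proves the lower bounds in Theorems 3.1 and 3.4. □

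## C Proof of the FedAvg Bound

Write one round as
$$w^{(t+1)}=w^{(t)}-\eta\big(\nabla G_t(w^{(t)})+\nu_t+b_t\big).$$
Here $\nu_t$ is the round noise, which has conditional mean zero and variance at most $\Sigma^2$. The drift $b_t$ averages $\nabla F_u(\text{local iterate})-\nabla F_u(w^{(t)})$ over sampled clients and local steps.

Put $H=\zeta+\sigma$, and let $\|\cdot\|_{\rm rms}$ denote the conditional root mean square. The largest rms distance $y$ of a local iterate from $w^{(t)}$ satisfies $y\le\eta(\|\nabla F(w^{(t)})\|+H+Ly)$. For $L\eta\le1/2$, this gives
$$\|b_t\|_{\rm rms}\le2L\eta\big(\|\nabla F(w^{(t)})\|+H\big).$$

Fix a small universal $c_0\le1/8$. The horizon condition gives $1\le n_0:=\lfloor c_0/(L\eta)\rfloor\le T$. Split the rounds into blocks with lengths in $[n_0,2n_0)$. A block of length $n'$ satisfies $n'\le n$, and $\bar\eta=n'\eta$ satisfies $c_0/2\le L\bar\eta\le2c_0$.

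Condition on the history before a block, and number its rounds from zero. Let $w$ be its starting point and $g=\|\nabla F(w)\|$. For $j\le n'$,
$$w^{(j)}-w=-j\eta\nabla F(w)-\eta\sum_{t<j}\nu_t-z_j,$$
$$z_j=\eta\sum_{t<j}\Big[(\nabla G_t-\nabla F)(w)+\nabla G_t(w^{(t)})-\nabla G_t(w)+b_t\Big].$$
The first terms in the bracket sum to $\int\sum_{t<j}(W_t-1)(\nabla F_u-\nabla F)(w)\,du$, whose norm is at most $\zeta D_n$.

Let $Z=\max_j\|z_j\|_{\rm rms}$, $R=\max_j\|w^{(j)}-w\|_{\rm rms}$ and $A=\zeta D_n+H$. Then
$$R\le\bar\eta g+\eta\sqrt{n'}\,\Sigma+Z,\qquad Z\le\eta A+2L\bar\eta\,(R+\bar\eta g),$$
and consequently $Z\le2\eta A+4L\bar\eta\,(2\bar\eta g+\eta\sqrt{n'}\,\Sigma)$. By smoothness,
$$\mathbb EF(w^{(n')})\le F(w)-\bar\eta g^2+gZ+\tfrac{3L}2\big(\bar\eta^2g^2+\eta\bar\eta\Sigma^2+Z^2\big).$$
Use $gZ\le\bar\eta g^2/4+Z^2/\bar\eta$ and $1/\bar\eta\le4L^2\bar\eta/c_0^2$. For sufficiently small $c_0$,
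$$\mathbb EF(w^{(n')})\le F(w)-\tfrac{\bar\eta}2g^2+C\bar\eta\big(L\eta\Sigma^2+L^2\eta^2A^2\big).$$
Applying the PL condition and unrolling over blocks gives
$$\mathbb EF(w^{(T)})-F^*\le\exp(-\mu\eta T)\,\Phi_0+\frac C\mu\big(L\eta\Sigma^2+L^2\eta^2A^2\big).$$
Finally, $D_n\ge2(1-\beta)\ge1$, so $A\le2\zeta D_n+\sigma$. Substituting $\eta$ proves Theorem 3.3. □

## D Proofs for Cyclic Windows

Identify ring client $i/M$ with the cell $[i/M,(i+1)/M)$. This preserves (1), so it suffices to treat the arc $[0,\beta)$ on $\mathbb T^1$.

Write $\xi_k=q_k\theta-p_k$. We use the standard identities
$$q_{k+1}\xi_k-q_k\xi_{k+1}=\pm1,\qquad q_{k+1}|\xi_k|+q_k|\xi_{k+1}|=1. \tag{7}$$
In particular, $|\xi_k|\le1/q_{k+1}$. At the last index of a rational number, $\xi_k=0$.

Fix $k$, and abbreviate $q=q_k$ and $\xi=\xi_k$. Write $q\beta=n+a$ with $n\in\mathbb Z$ and $|a|=\|q\beta\|_{\mathbb T}$. Primes denote the same quantities at index $k+1$.

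### D.1 Upper bounds in Theorem 4.1

We use the classical sawtooth identity $\mathbf 1_{[0,y)}(u)-y=\{u-y\}-\{u\}$ for $0\le y<1$, where braces denote fractional parts. It implies $\|\{\cdot-y\}-\{\cdot\}\|_1\le2\|y\|_{\mathbb T}$. Define
$$S(u)=\sum_{t<q}\{u-t\theta\},\qquad\Omega(y)=\|S(\cdot-y)-S\|_1 .$$
The function $\Omega$ is even, subadditive and 1-periodic, with $\Omega(y)\le2q|y|$. Telescoping gives $\Omega(\theta)\le2|\xi|$. Moreover,
$$\Big\|\frac1q\sum_{t<q}W_t-1\Big\|_1=\frac{\Omega(\beta)}{q\beta}. \tag{8}$$

Suppose $k$ is not the last index. Let $\varsigma=q'\xi-q\xi'=\pm1$, and consider the integer
$$j=\varsigma(n'q-nq')=\varsigma(aq'-a'q).$$
Modulo 1,
$$j\theta\equiv\varsigma(n'\xi-n\xi')=\beta+\varsigma(a\xi'-a'\xi).$$
By subadditivity and (7),
$$\begin{aligned}\Omega(\beta)&\le2|\xi|\big(|a|q'+|a'|q\big)+2q\big(|a||\xi'|+|a'||\xi|\big)\\&=2|a|+4q|a'||\xi|\ \le\ 2|a|+4q|a'|/q' .\end{aligned}$$

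If $k$ is the last index, then $S$ is $1/q$-periodic, so $\Omega(\beta)=\Omega(a/q)\le2|a|$. In both cases (8) is at most $2\Delta_k+4\Delta_{k+1}$, which bounds $\mathcal E(s)$ for $s\ge q_k$.

To bound the cumulative discrepancy on a ring, expand any $s$ greedily as $s=\sum_{k\le m}b_kq_k$, with $b_k\le a_{k+1}$ for $k<m$ (the Ostrowski expansion). A block of length $q_k$ contributes at most $q_k(2\Delta_k+4\Delta_{k+1})\le3/\beta$. The blocks of length $q_m$ contribute at most $2s\Delta_m$ in total. □

### D.2 Lower bound in Theorem 4.1

For a bounded 1-periodic function $\chi$ with mean $\bar\chi$,
$$\int W_t(u)\chi(qu)\,du=\frac1{q\beta}\Big(n\bar\chi+\int_{t\xi}^{t\xi+a}\chi\Big).$$
If $s\le1+q_{k+1}/4$, then $(s-1)|\xi|+|a|\le3/4$. So the intervals of integration for $0\le t<s$ all lie in a single arc $I$ of length $3/4$. Set
$$\chi=-\frac n{4q\beta}\ \text{ on } I,\qquad\chi=\frac34+\frac a{4q\beta}\ \text{ off } I .$$
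Since $|a|\le q\beta$ and $0\le n\le2q\beta$, we have $|\chi|\le1$. Its mean is $\bar\chi=a/(4q\beta)$, so all $s$ window integrals vanish. Testing $1-\sum_tc_tW_t$ against $\chi(qu)$ gives $\mathcal E(s)\ge|\bar\chi|=\Delta_k/4$. □

### D.3 Proof of Corollary 4.1

Suppose $\mathcal E(s)>\delta$ and $q_k\le s<q_{k+1}$. By Theorem 4.1, some $i\in\{k,k+1\}$ has $\Delta_i\ge\mathcal E(s)/6>\delta/6$. Then $s(1+Q\mathcal E(s))\le6q_{i+1}(1+Q\Delta_i)$.

Conversely, suppose $\Delta_k>4\delta$. Take $s=\lceil q_{k+1}/4\rceil$, or let $s\to\infty$ if $q_{k+1}=\infty$. Then $\mathcal E(s)\ge\Delta_k/4>\delta$, so $\mathsf T(\delta,Q)\ge q_{k+1}(1+Q\Delta_k)/16$. □

## E Proofs for Quasi-Periodic Windows

Center the ball at zero. The standard Bessel asymptotics for its Fourier coefficients give, for $k\in\mathbb Z^d\setminus\{0\}$,
$$\widehat W_0(k)=c_{d,\varrho}|k|^{-(d+1)/2}\Big[\cos\big(2\pi\varrho|k|-\phi_0\big)+\mathcal O(1/|k|)\Big],\qquad\phi_0=\tfrac{(d+1)\pi}4, \tag{9}$$
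where $c_{d,\varrho}>0$ and $|k|$ is the Euclidean norm.

### E.1 Proof of Theorem 4.2(1)

By Parseval's identity,
$$\Big\|\sum_{t<s}(W_t-1)\Big\|_1^2\le C\sum_{k\ne0}|k|^{-d-1}\min\{s,\|k\cdot\theta\|_{\mathbb T}^{-1}\}^2 .$$
By the Borel–Cantelli lemma, almost every $\theta$ satisfies
$$\|k\cdot\theta\|_{\mathbb T}\ge c|k|^{-d}\log^{-2}(2|k|)\qquad(k\ne0). \tag{10}$$
In a shell $R\le|k|<2R$, the points $k\cdot\theta$ are therefore separated from each other and from zero by $\eta_R=cR^{-d}\log^{-2}(2R)$. The shell contributes at most
$$CR^{-d-1}\sum_{i\ge1}\min\{s,(i\eta_R)^{-1}\}^2\le C\min\{R^{d-1},s/R\}\log^4(2R).$$
Summing over dyadic $R$ gives at most $Cs^{(d-1)/d}\log^5(2s)$, which implies the claim. □

### E.2 One slow frequency obstructs all weights

Signed weights can cancel any single Fourier coefficient. The next lemma shows that they cannot suppress all multiples of a slowly rotating frequency.

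**Lemma E.1.** *Let $k\ne0$ satisfy $\|k\cdot\theta\|_{\mathbb T}\le1/(100s)$. Call an integer $j\ne0$ good if $|\widehat W_0(jk)|\ge\gamma|j|^{-(d+3)/2}$. If at least one of any two consecutive positive integers is good, then $\mathcal E(s)\ge c_d\gamma$.*

*Proof.* Since $|\widehat W_0|\le1$, we have $\gamma\le2^{(d+3)/2}$. We may therefore assume $\mathcal E(s)\le1/2$.

Let $c_t$ attain the minimum in (1), and let $\xi\equiv k\cdot\theta\pmod 1$ with $|\xi|\le1/(100s)$. Fix a smooth probability density $\chi$ supported in $[-1/100,1/100]$, and define on $\mathbb T^1$
$$\Psi(y)=\sum_{t<s}c_t\,\chi(y-t\xi).$$
Every Fourier coefficient of $1-\sum_tc_tW_t$ has modulus at most $\mathcal E(s)$. Hence
$$|\widehat\Psi(0)|\ge\tfrac12,\qquad|\widehat\Psi(j)|\,|\widehat W_0(jk)|\le\mathcal E(s)\,|\widehat\chi(j)|\quad(j\ne0). \tag{11}$$
Since $\Psi$ is supported in $[-1/50,1/50]$, Parseval's identity gives
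$$\sum_j|\widehat\Psi(j+i)-\widehat\Psi(j)|^2\le(2\pi|i|/50)^2\|\Psi\|_2^2 .$$

The coefficients $\widehat W_0$ are even, so every integer is within distance 2 of a good one. Compare each $\widehat\Psi(j)$ with such a good neighbor, using $|z|^2\le2|z'|^2+2|z-z'|^2$. Each good integer is used at most five times, and $\sum_{|i|\le2}i^2=10$. Thus
$$\|\Psi\|_2^2\le10\sum_{j\text{ good}}|\widehat\Psi(j)|^2+20(2\pi/50)^2\|\Psi\|_2^2 .$$
The last coefficient is below $1/2$. By (11),
$$\tfrac14\le\|\Psi\|_2^2\le20\,\frac{\mathcal E(s)^2}{\gamma^2}\sum_j|j|^{d+3}|\widehat\chi(j)|^2 .$$
The sum is finite because $\chi$ is smooth. □

### E.3 Proof of Theorem 4.2(2) and (3)

Dirichlet's theorem gives, for every $X>1$, a nonzero $k'\in\mathbb Z^d$ with $|k'|\le\sqrt d\,X^{1/d}$ and $\|k'\cdot\theta\|_{\mathbb T}\le1/X$.

For a given $k$, put $\phi=2\pi\varrho|k|$. Let $y_j$ be the signed distance of $j\phi-\phi_0$ from $\pi/2+\pi\mathbb Z$. Then $|\cos(j\phi-\phi_0)|\ge2|y_j|/\pi$, and modulo $\pi$,
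$$y_{j+1}-y_j\equiv\phi,\qquad(j+1)y_j-jy_{j+1}\equiv-\phi_0-\pi/2 . \tag{12}$$

*Part 3.* Take $X=100k_0s$ and $k=k_0k'$, where $k_0$ is a large integer depending on $d$ and $\varrho$. Then $k_0\le|k|\le Cs^{1/d}$ and $\|k\cdot\theta\|_{\mathbb T}\le1/(100s)$.

Because $d\not\equiv1\pmod4$, the number $\phi_0+\pi/2$ is at least $\pi/4$ away from $\pi\mathbb Z$. By the second relation in (12), one of the cosines at $j$ and $j+1$ has modulus at least $1/(6j)$. For large $k_0$, the error in (9) is at most half of this. Lemma E.1 thus applies with $\gamma=c|k|^{-(d+1)/2}\ge cs^{-(d+1)/(2d)}$.

*Part 2.* For $s=2^i$, take $X=100i^3s$ and $k=k_i=i^3k'$. Then $i^3\le|k_i|\le Ci^6s^{1/d}$, and $k_i$ does not depend on $\varrho$. By the Borel–Cantelli lemma, almost every $\varrho$ satisfies $\|2\varrho|k_i|\|_{\mathbb T}\ge i^{-2}$ for all large $i$.

By the first relation in (12), one of any two consecutive cosines then has modulus at least $i^{-2}$. The error in (9) is $\mathcal O(i^{-3})$. Lemma E.1 applies with $\gamma=ci^{-2}|k_i|^{-(d+1)/2}$, and monotonicity of $\mathcal E$ extends the bound to all $s$. □

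### E.4 Proof of Corollary 4.2

In the last three rows, Theorem 4.2 gives $\mathcal E(s)=\widetilde\Theta(s^{-(d+1)/(2d)})$. Therefore
$$\mathsf T(\delta,Q)=\widetilde\Theta\big(\delta^{-2d/(d+1)}(1+Q\delta)\big).$$
Theorem 3.4 gives the non-convex rates. Theorems 3.1 and 3.2 give the PL rate $\widetilde\Theta(T^{-1-1/d})$. Theorem 3.3 with $\Sigma=\sigma=0$, together with Theorem 4.2(1), shows that FedAvg attains it.

In the first row, $\beta\equiv j\theta\pmod1$ for some $j\ne0$. For large $k$, $\|q_k\beta\|_{\mathbb T}=|j||\xi_k|=\Theta(1/q_{k+1})$ by (7). By (10), $q_{k+1}\le Cq_k\log^2(2q_k)$. Theorem 4.1 then gives $\mathcal E(s)=\widetilde\Theta(s^{-2})$, so $\mathsf T(\delta,Q)=\widetilde\Theta(\delta^{-1/2}+Q)$. Theorems 3.1, 3.2 and 3.4 give the stated rates. □
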